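# Inapproximability of Min-max Capacitated Path Covers with a Mixed Fleet and Service Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study min-max capacitated path covers in which each vehicle has its own speed and capacity, and each customer has unit demand and a service time that does not depend on the vehicle. Constant performance ratios are known for identical vehicles. We prove that none exists for a mixed fleet unless **NP** = **P**. This holds with one depot and a symmetric metric, for single and for multiple trips, and even if capacities may be exceeded by any constant factor.

The result needs all three of unequal speeds, unequal capacities and service times. With one depot, we obtain a constant ratio whenever one of them is absent. These algorithms respect the capacities exactly, except in the case of single trips with equal capacities, where we exceed the capacity by a factor of at most 5. With multiple depots and single trips, two speeds already rule out a constant ratio unless **NP** = **P**, provided that capacities must be respected.

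**Keywords:** inapproximability, min-max, path cover, heterogeneous fleet, capacity constraint, service time

## 1 Introduction

A relief operation ends only when its last customer has been helped, and it must be run with whichever vehicles are at hand. Xu and Xu [21] captured the first of these facts in the Min-max Capacitated Path Cover Problems with Multiple Trips (CPCPMT) and with Single Trips (CPCPST). Their model includes travel times, service times and a vehicle capacity, and they found constant performance ratios for identical vehicles. We ask whether such guarantees survive when the fleet is mixed.

An instance is a tuple $\mathcal I=(G,r,J,w,h,s,Q)$. Here $G$ is the complete undirected graph on a depot $r$ and a set $J$ of $n$ customers. The edge lengths $w$ form a metric, with zero lengths allowed as in [21]. Customer $v$ has service time $h(v)\ge0$, and $h(r)=0$. Vehicle $i$, for $1\le i\le k$, has speed $s_i>0$ and integer capacity $Q_i\ge1$.

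A solution $\mathcal P=\{P_1,\dots,P_k\}$ gives each vehicle a path from $r$, so that every customer is serviced once. Its cost is the latest completion time,
$$cost(\mathcal P)=\max_{1\le i\le k}\{\,w(P_i)/s_i+h(P_i)\,\}.$$
In the *mixed CPCPST*, $P_i$ is one trip with at most $Q_i$ customers. In the *mixed CPCPMT*, $P_i$ may consist of several such trips, separated by returns to $r$. Any vehicle may service any customer. We write $opt(\mathcal I)$ for the minimum cost. A final return to $r$ at most doubles the cost, so our results also apply to closed tours, with adjusted constants.

**Related work.** Tour splitting for min-max objectives goes back to Frederickson, Hecht and Kim [10]. For identical vehicles, Xu and Xu [21] obtained the ratios $5$ for multiple trips and $7+\epsilon$ for single trips. They also proved lower bounds of $3/2$ for one depot and $2$ for multiple depots. Further constant ratios for identical vehicles with hard capacities are due to Xu, Xu and Li [22] and to Das, Jain and Kumar [7].

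Gørtz, Molinaro, Nagarajan and Ravi [12] allowed unequal speeds. They gave a constant ratio for one depot, multiple trips, equal capacities and no service times. They named unequal capacities and multiple depots as directions for further work. Li [18] recently improved their constants, again for equal capacities. We know of no earlier super-constant lower bound for either mixed problem.

**Our results.** The first result below is the main one. The others locate its boundary.

1. Unless **NP** = **P**, neither mixed problem has a polynomial-time algorithm with a constant ratio, even if capacities may be exceeded by a constant factor. (See Section 2.)
2. The mixed CPCPMT has a constant ratio if service times are zero, if speeds are equal, or if capacities are equal. The same holds for the mixed CPCPST, except that in the last case a trip may contain up to $5Q$ customers. For unit demands, the first case answers the question of [12] on unequal capacities. (See Sections 3–5.)
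3. With multiple depots, single trips and exact capacities, the polylogarithmic hardness of Group Steiner Tree carries over. This needs only two speeds, one capacity and no service times. (See Section 6.)

The main proof uses capacities and service times to confine most customers to an interval of vehicle types. The resulting problem resembles the Steiner tree over time problem, for which Bosman and Olver [5] gave a doubly logarithmic upper bound. Our reduction starts directly from Label Cover. Its random copies follow an idea found in Feder and Vardi [8] and Andrews [2], and its nested scales recall the online Steiner tree construction of Imase and Waxman [16].

## 2 Inapproximability Results

**Theorem 1.** *Fix an integer $c\ge4$. For both the mixed CPCPST and the mixed CPCPMT, it is NP-hard to distinguish the following cases:*

1. *$opt(\mathcal I)\le4$;*
2. *no solution has cost at most $c$, even after all capacities are multiplied by $c$.*

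*This holds when the numbers of distinct speeds, capacities and service times are bounded by a function of $c$.*

We place the customers at crossings of long lines, and the crossings occur at many scales. A small hitting set of a given hypergraph selects a few lines that pass through all crossings of all scales. If there is no small hitting set, the line segments used at one scale miss a fixed fraction of the crossings at the next finer scale. Each scale then adds a fixed amount of travel.

### 2.1 A Hitting Set Problem

We use the standard bounded-degree form of Label Cover [3, 9, 20]. An instance is a regular graph and an alphabet $\Sigma$, with a nonempty set of allowed label pairs on each edge. For every $\eta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which no labeling satisfies more than an $\eta$ fraction. The degree and $|\Sigma|$ depend only on $\eta$. (The usual biregular instances become regular by duplicating vertices.)

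The next lemma is a known type of statement, in the spirit of Lund and Yannakakis [19]. We prove the form that we need.

**Lemma 1.** *For every integer $\rho\ge1$ there is an integer $\Delta$ for which the following is NP-hard. Given a hypergraph $H=(X,\mathcal E)$ with $|X|=8\rho\tau$, with nonempty edges of size at most $\Delta$ and with degrees at most $\Delta$, distinguish:*

- *YES: some set of $\tau$ vertices meets every edge;*
- *NO: every set that meets every edge has more than $\rho\tau$ vertices.*

*Proof.* Let $m=8\rho$ and $\eta=1/(3m^2)$. Replace each Label Cover vertex $u$ by the cloud $\{u\}\times\{1,\dots,m\}^\Sigma$. Let $X$ be the union of the clouds, and put $Z(u,\sigma)=\{(u,f):f(\sigma)=1\}$.

For each Label Cover edge $uv$, take as hyperedges all subsets of the union of the two clouds that meet $Z(u,\sigma)\cup Z(v,\sigma')$ for every allowed pair $(\sigma,\sigma')$. Edge sizes and degrees are bounded in terms of $\rho$. A labeling $(\sigma_u)$ that satisfies all edges gives the hitting set $\bigcup_uZ(u,\sigma_u)$, of size $|X|/m=\tau$.

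Conversely, let $S$ be a hitting set with $|S|\le\rho\tau=|X|/8$. Give $u$ the list of labels $\sigma$ with $Z(u,\sigma)\subseteq S$. For each edge $uv$, the two lists contain an allowed pair. Otherwise the complement of $S$ in the two clouds would be a hyperedge.

Call $u$ light if $S$ contains at most half of its cloud. A light vertex has fewer than $m$ labels in its list, since $1-(1-1/m)^m>1/2$. At least three quarters of the vertices are light, so at least half of the edges have two light ends. Random labels from the lists therefore satisfy an expected fraction of at least $1/(2m^2)>\eta$. □

### 2.2 The Network

Apply Lemma 1 with $\rho=4c+1$, and define
$$d=16\Delta4^\Delta,\quad b=d\Delta^2+1,\quad D=8bc\,4^\Delta+1,\quad R=4(c+2)4^\Delta b^D,\quad \Lambda=2c^2R.$$
Choose an integer $K\ge2R$ so large that
$$8\rho R\left(\frac{2(2\Delta)^R}{K}+\Delta^d\exp(-K)\right)\le1,\tag{1}$$
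and let $T=K^D$. All these numbers depend only on $c$. By taking disjoint copies of $H$, we may assume that $\Lambda^T$ divides $\tau$. Put $N=\tau T$.

*Types.* The types are the integers $0,\dots,T-1$. For $1\le j\le D$, partition them into intervals of $K^j$ consecutive integers, called *$j$-blocks*. These partitions are nested.

*Lines.* For each $x\in X$ and each type $t$, take a path $(x,t)$ of $R$ unit edges, called a *line* of type $t$. Its points have heights $0,\dots,R$. For $0\le j\le D$, let $\delta_j=b^{D-j}$. A *$j$-slab* is the interval of heights between two consecutive multiples of $\delta_j$. A *$j$-segment* is the part of one line over one $j$-slab. Thus a larger $j$ means a finer scale.

*Sites.* Give each pair $(e,a)\in\mathcal E\times\{1,\dots,d\}$ a number $\mathrm{slot}(e,a)\in\{1,\dots,b-1\}$, so that distinct pairs whose hyperedges intersect get distinct numbers. This can be done greedily, because a hyperedge meets at most $\Delta^2$ hyperedges, including itself.

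For each level $1\le j\le D$, each $(j-1)$-slab $[z,z+\delta_{j-1}]$, each $j$-block $I$ and each $e\in\mathcal E$, create a *bundle* of $d$ *rows*. Row $a$ lies at height $z+\mathrm{slot}(e,a)\delta_j$ and has its own permutation $\pi_x$ of $I$ for each $x\in e$. For each $g\in I$, identify the points at this height on the lines
$$(x,\pi_x(g)),\qquad x\in e.$$
The resulting vertex is a *site* of level $j$ with *window* $I$.

Let $\Gamma$ be the multigraph obtained. The height of a level-$j$ site is a multiple of $\delta_j$ but not of $\delta_{j-1}$. Together with the choice of slots, this shows that each point of a line belongs to at most one site. So a line contains fewer than $R$ sites, and there are at most $R|X|T=8\rho RN$ sites. Every line through a site has its type in the window of that site.

We need two properties.

- A level-$j$ site $p$ is *clean* if every simple path in $\Gamma$ with fewer than $R$ edges, from $p$ to another level-$j$ site with the same window, begins with a whole $j$-segment.
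- A bundle with block $I$ and hyperedge $e$ is *mixing* if, for all sets $U_x\subseteq I$ with $|U_x|\ge|I|/2$ ($x\in e$), at least $4^{-\Delta}|I|$ of its sites satisfy $\pi_x(g)\in U_x$ for all $x\in e$.

A site is *defective* if it is not clean or its bundle is not mixing.

**Lemma 2.** *Permutations that leave at most $N$ sites defective can be found in deterministic polynomial time.*

*Proof.* First choose all permutations independently and uniformly at random.

*Mixing.* Fix a bundle, the sets $U_x$ and one row. Starting from $W=I$, intersect $W$ with the sets $\pi_x^{-1}(U_x)$ one at a time. By Hoeffding's inequality for sampling without replacement [15], a step retains less than a quarter of $W$ with probability at most $\exp(-|W|/8)$. Hence the row contains fewer than $4^{-\Delta}|I|$ suitable sites with probability at most $\Delta\exp(-4^{-\Delta}|I|/8)$.

The $d$ rows are independent, and there are at most $2^{\Delta|I|}$ choices of the sets $U_x$. So the bundle fails to be mixing with probability at most
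$$2^{\Delta|I|}\Delta^d\exp(-2\Delta|I|)\le\Delta^d\exp(-K).$$

*Cleanness.* Fix a level-$j$ site $p$ with window $I$, specified by its row and its index $g$. Consider a simple path from $p$ to another level-$j$ site. Only sites of level above $j$ lie strictly inside a $j$-slab. So if the path never changes lines at such a site, it begins with a whole $j$-segment. Therefore, if $p$ is not clean, some simple path from $p$ with fewer than $R$ edges changes lines at a level above $j$ and ends on a line with type in $I$.

Describe a path by its *itinerary*. For each edge, the itinerary records the direction (up or down) and the first coordinate $x$ of the line. There are at most $(2\Delta)^R$ itineraries with fewer than $R$ edges. The possible itineraries, and the levels at which they change lines, do not depend on the permutations.

Fix an itinerary that changes lines at a level above $j$. Follow it from $p$, revealing values of the permutations and their inverses only when they are needed to enter or leave a site. Stop if a vertex repeats. Every revealed value then belongs to a site that has been visited.

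Consider the last change of lines at a level $i>j$. If we have not stopped, this site is visited for the first time. Its index $g'$ has just been revealed through the incoming line, but the type $\pi_{x'}(g')$ of the outgoing line has not. Given the history, this type is uniform over at least $K^i-R$ values. It lies in $I$ with probability at most $K^j/(K^i-R)\le2/K$. All later changes have level at most $j$, so they preserve the $j$-block of the type. A union bound shows that $p$ fails to be clean with probability at most $2(2\Delta)^R/K$.

By (1), the expected number of defective sites is at most $N$. Whether a given site is defective depends only on the rows of hyperedges within $R$ intersection steps of its own hyperedge. These rows contain a bounded number of permutations, each of bounded size. Conditional expectations can therefore be computed in polynomial time. We fix the permutations one at a time without increasing the expectation. □

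Fix such permutations. Customers will be placed at the sites. The distance between two customers is the minimum of $R$ and the distance between their sites in $\Gamma$. The depot is at distance $R$ from every customer. These distances form a metric $w$.

Consider a collection of trips from the depot, each labeled with a type. A site is *lost* if it is visited by no trip whose type lies in its window.

**Lemma 3.** *In the NO case, every collection of labeled trips that loses at most $N$ sites has total length greater than $cRN$.*

*Proof.* Suppose that the total length is at most $cRN$. Cut the customer sequence of each trip into *legs*. A leg starts at the first remaining customer and contains all customers reached less than $R$ later. The first leg of a trip starts after distance $R$, and consecutive starts are at least $R$ apart. So there are at most $cN$ legs.

Every edge within a leg is shorter than $R$, and thus equals a distance in $\Gamma$. Each leg therefore expands into a walk in $\Gamma$ with fewer than $R$ edges. Let $F$ be the set of edges used by these walks, so $|F|\le cRN$. Let $F_j$ be the union of the $j$-segments contained in $F$. Then $F_0\subseteq F_1\subseteq\dots\subseteq F_D=F$. We will show that
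$$|F_j\setminus F_{j-1}|\ge\frac{RN}{8b\,4^\Delta}\qquad(1\le j\le D).\tag{2}$$
Summing (2) gives $|F|>cRN$ by the choice of $D$, a contradiction.

Fix $j$. For each level-$j$ site $p$ that is not lost, choose a leg that visits $p$ and whose type lies in the window of $p$. Call $p$ *lonely* if this leg visits no other level-$j$ site with that window. A type lies in only one $j$-block, so each leg is chosen for at most one lonely site.

Hence at most $(c+2)N$ level-$j$ sites are defective, lost or lonely. Call these sites *exceptional*. Any other level-$j$ site is clean, and is joined to a second level-$j$ site with the same window by a simple path in $F$ with fewer than $R$ edges. It is therefore an endpoint of a $j$-segment in $F$.

A *cell* is a pair $(\sigma,I)$ of a $(j-1)$-slab and a $j$-block. There are $RT/(\delta_{j-1}K^j)$ cells. A line with type in $I$ is *full* in the cell if its part over $\sigma$ lies in $F$. The number of full lines, summed over all cells, is at most $cRN/\delta_{j-1}$. This is an average of at most $c\tau K^j$ per cell. So at least half of the cells have at most $2c\tau K^j$ full lines.

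Take such a cell. Call $x\in X$ heavy if more than half of the lines $(x,t)$ with $t\in I$ are full. At most $4c\tau$ vertices are heavy. More than $\tau$ hyperedges contain no heavy vertex, since otherwise $H$ would have a hitting set of size at most $(4c+1)\tau=\rho\tau$.

For each such hyperedge $e$, consider its bundle in this cell, and let $U_x$ be the set of $t\in I$ for which $(x,t)$ is not full. If the bundle is mixing, at least $4^{-\Delta}K^j$ of its sites lie on no full line. If it is not mixing, all its $dK^j$ sites are defective. Summing over hyperedges and cells, we find at least
$$\frac12\cdot\frac{RT}{\delta_{j-1}K^j}\cdot\tau\cdot4^{-\Delta}K^j=\frac{RN}{2\cdot4^\Delta\delta_{j-1}}$$
level-$j$ sites that are defective or lie on no full line of their cell.

Since $R/\delta_{j-1}\ge4(c+2)4^\Delta$, the number of exceptional sites is at most half of this bound. So at least $RN/(4\cdot4^\Delta\delta_{j-1})$ sites are not exceptional and lie on no full line of their cell.

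Each of these sites is an endpoint of a $j$-segment in $F$. The site lies strictly inside its $(j-1)$-slab, so the segment lies over that slab, on a line that is not full. The segment therefore shares no edge with $F_{j-1}$. A $j$-segment has two endpoints and $\delta_j=\delta_{j-1}/b$ edges, and distinct $j$-segments are edge-disjoint. This proves (2). □

### 2.3 The Fleet and the Customers

The windows are not constraints of the routing problem. We now enforce them through the fleet. The slow vehicles will have too little total capacity for crowded sites. The fast vehicles will be too few to perform long services.

*Proof of Theorem 1.* For each type $t$, take $\tau/\Lambda^t$ vehicles of speed $R\Lambda^t$. Their capacity is $R\Lambda^t$ in the CPCPMT and $R\Lambda^{2t}$ in the CPCPST.

At a site with window $[t^-,t^+]$, place $\Lambda^{t^-}$ customers, each with service time $1/(R\Lambda^{t^-+t^+})$. The whole site then takes service time $1/(R\Lambda^{t^+})$. For fixed $c$, the construction takes polynomial time.

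*The YES case.* Let $S$ be a hitting set of size $\tau$. Distribute the lines $S\times\{t\}$ among the vehicles of type $t$, giving $\Lambda^t$ lines to each. Every site lies on some line $(x,t)$ with $x\in S$, and then $t^-\le t\le t^+$. Assign the site to one such line.

Each vehicle services its lines in turn, visiting the assigned sites in order of height. In the CPCPMT it makes one trip per line. A line of type $t$ requires travel at most $3R$, service time at most $\Lambda^{-t}$, and room for at most $R\Lambda^t$ customers. So the capacities are respected and the cost is at most $3+1=4$.

*The NO case.* Suppose that a solution has cost at most $c$ when capacities are multiplied by $c$. Label each trip with the type of its vehicle. The total length is at most
$$\sum_{t=0}^{T-1}\frac{\tau}{\Lambda^t}\cdot cR\Lambda^t=cRN.$$
By Lemma 3, it suffices to show that at most $N$ sites are lost.

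Give each customer the mass $\Lambda^{-t^-}$, so that every site has mass 1. A vehicle of type $t$ makes at most $c\Lambda^t$ nonempty trips. In either problem it therefore services at most $c^2R\Lambda^{2t}$ customers. All vehicles of type $t$ together service at most $c^2R\tau\Lambda^t$ customers. Those with $t^->t$ have total mass at most $c^2R\tau/\Lambda$.

The same vehicles together spend at most $c\tau/\Lambda^t$ time on service. A customer $v$ with $t^+<t$ has mass $R\Lambda^{t^+}h(v)\le R\Lambda^{t-1}h(v)$. The customers of this kind that they service have total mass at most $cR\tau/\Lambda$.

Summing over $t$, the mass serviced by types outside the windows is at most $2c^2RN/\Lambda=N$. Each lost site contributes 1 to this mass, so at most $N$ sites are lost. □

**Remark.** The same hardness holds with equal speeds and no service times if vehicles have two capacities, such as weight and volume. Take $\tau$ vehicles of each type $t$, with speed $R$ and capacities $(R\Lambda^t,R\Lambda^{-t})$. Put one customer with demands $(\Lambda^{t^-},\Lambda^{-t^+})$ at each site. In the YES case each vehicle services one line. With cost at most $c$ and $c$-fold capacities, each of the $N$ vehicles services at most $2c^2R/\Lambda=1$ site whose window misses its type. So Lemma 3 applies again.

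## 3 Tour Splitting by Weight

We now develop the subroutine behind our algorithms. Suppose that each customer has a weight $q(v)>0$, and that vehicle $i$ has a length budget $L_i$ and a weight budget $B_i$. The budgets are *attainable* if $J$ can be partitioned into sets $S_i^*$ with $q(S_i^*)\le B_i$, such that $S_i^*$ lies on a path from $r$ of length at most $L_i$.

Let $\ell(v)$ be $w(r,v)$ rounded down to a power of two, with $\ell(v)=0$ if $w(r,v)=0$. As in [12], we classify customers by distance. Those with a common value $\ell$ form a *ring*. We assume that the weights within a ring are multiples of a known unit, with integer multipliers at most $2n$. A *piece* is a subset of a ring that lies on a path of length at most $\ell$.

A nonnegative sequence $\beta$ *dominates* a nonnegative sequence $\alpha$ if their sums are equal and, for every $m$, the $m$ largest terms of $\beta$ sum to at least the $m$ largest terms of $\alpha$. We pad sequences with zeros when needed.

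We use Garg's algorithm [11]. It finds a rooted tree with a prescribed number of vertices and at most twice the minimum length. It handles our weights by making copies of vertices. Concatenating such trees of doubling lengths is an idea from minimum latency algorithms [4].

**Algorithm 1** (Grouping).
Input: a ring with value $\ell$.
Output: a partition of the ring into *groups*.

1. If $\ell=0$, return the ring as one group.
2. For $p=0,\dots,\lceil\log_2n\rceil$, do the following.
   - (a) Run Garg's algorithm on $r$ and the ring for every weight target. Let $Y_p$ be the heaviest tree found whose length is at most $24\cdot2^p\ell$.
   - (b) Double $Y_p$, shortcut it to a tour, and split its customers into $2^p$ segments of length at most $48\ell$.
3. List the segments in order of $p$. Keep each customer only in its first segment, and return the nonempty sets that remain.

**Lemma 4.** *The groups partition the ring, and each lies on a tour through $r$ of length at most $52\ell$. Their weights dominate the weights of any partition of the ring into pieces.*

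*Proof.* The case $\ell=0$ is immediate. Otherwise $Y_p$ is at least as heavy as every rooted tree on the ring of length at most $12\cdot2^p\ell$. For the last $p$, this includes the star on the whole ring, so all customers are covered. Joining both ends of a segment to $r$ adds at most $4\ell$.

Given $1\le m\le n$, choose $p$ with $2^{p+1}-1\le m\le2^{p+2}-2$. Any $m$ pieces are spanned, together with $r$, by a tree of length at most $3m\ell\le12\cdot2^p\ell$. Their union therefore weighs at most $q(Y_p)$. All customers of $Y_p$ lie in the first $2^{p+1}-1\le m$ sets of the list. □

**Lemma 5.** *The customers of a path from $r$ of length $L$ can be partitioned into pieces whose values $\ell$ sum to at most $6L$.*

*Proof.* The ring with $\ell=0$ needs at most one piece. For any other ring, start a piece at the first remaining customer of that ring on the path. Include all customers of the ring reached less than $\ell$ later, and repeat.

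Charge each piece to the stretch of path of length $\ell/2$ just before its start. The stretches of one ring are disjoint. Interpolate the distance from $r$ linearly along the edges of the path. This function is 1-Lipschitz, so on a charged stretch it lies in $[\ell/2,4\ell)$. Each point of the path is therefore charged by at most three rings, which gives $\sum\ell/2\le3L$. □

The next lemma is a classical induction on dominating sequences, as in Chan and Li [6].

**Lemma 6.** *If supplies $\beta$ dominate requests $\alpha$, then all requests can be met exactly, each from at most two supplies. Such an allocation can be found in polynomial time.*

*Proof.* Sort both sequences in nonincreasing order, with a common length $p$. The case $p=1$ is trivial. Otherwise $\beta_1\ge\alpha_1\ge\beta_p$, so $\beta_j\ge\alpha_1\ge\beta_{j+1}$ for some $j<p$.

Meet $\alpha_1$ with all of supply $j+1$ and part of supply $j$. The remainder $\beta_j+\beta_{j+1}-\alpha_1$ keeps its place in the order. For $m<j$, the first $m$ remaining supplies sum to at least $m\alpha_1$. For $m\ge j$, they sum to $\beta_1+\dots+\beta_{m+1}-\alpha_1$. In both cases the sum is at least $\alpha_2+\dots+\alpha_{m+1}$, so induction applies. □

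**Algorithm 2** (Assignment).
Input: a metric, weights $q$, and budgets $L_i,B_i$.
Output: "not attainable", or a partition $S_1,\dots,S_k$ of $J$ with tours $C_1,\dots,C_k$.

1. Apply Algorithm 1 to every ring. Write $\ell(A)$ for the value of the ring of group $A$.
2. Find $x\ge0$, with $x_{iA}=0$ whenever $\ell(A)>L_i$, such that for all $A$ and $i$,
$$\sum_ix_{iA}=1,\qquad\sum_A\ell(A)x_{iA}\le6L_i,\qquad\sum_Aq(A)x_{iA}\le B_i.\tag{3}$$
If there is none, return "not attainable".
3. For each ring, let $m_i=\sum_Ax_{iA}$ and $u_i=\sum_Aq(A)x_{iA}$, summed over its groups. Give each vehicle with $m_i>0$ exactly $\lceil m_i\rceil$ requests of size $u_i/\lceil m_i\rceil$. Meet them from the group weights by Lemma 6. Let $f_{iA}$ be the amount that vehicle $i$ draws from $A$.
4. Put $z_{iv}=f_{iA}/q(A)$ for $v\in A$. Round $z$ within its support to a partition $S_1,\dots,S_k$, as described below.
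5. Concatenate the tours of the groups with $f_{iA}>0$, and shortcut them to a tour $C_i$ on $S_i\cup\{r\}$.

**Lemma 7.** *Algorithm 2 runs in polynomial time, and it returns a partition if the budgets are attainable. Every partition it returns satisfies*
$$w(C_i)\le832L_i,\qquad q(S_i)\le B_i+\max\{q(v):\ell(v)\le L_i\},$$
*where an empty maximum is zero. If $q\equiv1$ and the $B_i$ are integers, then $|S_i|\le B_i$.*

*Proof.* Suppose that the budgets are attainable, and cut the witnessing paths into pieces by Lemma 5. In each ring, the group weights $\beta$ dominate the piece weights $\alpha$. By the Hardy–Littlewood–Pólya theorem [14], $\alpha=M\beta$ for a doubly stochastic matrix $M$.

Let $x_{iA}$ be the sum of $M_{PA}$ over the pieces $P$ of vehicle $i$. Rows added as padding vanish on all actual groups, since these have positive weight. Hence $\sum_ix_{iA}=1$. The other conditions in (3) follow from Lemma 5 and $\alpha=M\beta$. A vehicle has pieces only in rings with $\ell\le L_i$. So Step 2 succeeds.

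Now let $x$ be any solution found in Step 2. Any $m$ requests of one ring sum to $\sum_Ay_Aq(A)$ for some $0\le y_A\le1$ with $\sum_Ay_A\le m$. All requests together sum to the weight of the ring. So the group weights dominate the requests, and Step 3 is valid.

Vehicle $i$ draws on at most $2\lceil m_i\rceil$ groups of a ring, and only on rings with $\ell\le L_i$. The values of these rings sum to at most $2L_i$. Therefore
$$w(C_i)\le52\cdot2\,(6L_i+2L_i)=832L_i.$$

Finally, $z$ is a fractional assignment of the customers with $\sum_vq(v)z_{iv}\le B_i$. The rounding theorem of Lenstra, Shmoys and Tardos [17] gives an integral assignment within its support. Each budget is exceeded by at most the largest weight in the support of that vehicle. For unit weights and integer budgets, we use an integral bipartite flow instead, which exceeds no budget. □

## 4 Approximation Algorithms for the Mixed CPCPMT

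As in [21], we work with a guess $\lambda>0$. It suffices either to return a solution of cost at most $\gamma\lambda$ or to certify that $\lambda<opt(\mathcal I)$. Binary search then gives the ratio $\gamma+\epsilon$. In each case below, the budgets are attainable whenever $\lambda\ge opt(\mathcal I)$, so a failure of Algorithm 2 is such a certificate.

We need two standard facts. Every trip is at least as long as the distance from $r$ to any of its customers. So a path $P$ that services a set $S$ with capacity $Q$ satisfies
$$\sum_{v\in S}w(r,v)\le Q\,w(P).\tag{4}$$
Conversely, by tour partitioning [1], a tour $C$ on $S\cup\{r\}$ can be split into trips with at most $Q$ customers each and total length at most
$$w(C)+\frac2Q\sum_{v\in S}w(r,v).\tag{5}$$

**Theorem 2.** *The mixed CPCPMT has a polynomial-time algorithm with a constant performance ratio in each of the following cases: (a) all service times are zero; (b) all speeds are equal; (c) all capacities are equal.*

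*Proof.* (a) Customers at distance zero from $r$ can be serviced first at no cost. For the others, run Algorithm 2 with $q(v)=\ell(v)$, $L_i=s_i\lambda$ and $B_i=Q_iL_i$. Attainability follows from (4). By Lemma 7,
$$\sum_{v\in S_i}w(r,v)\le2q(S_i)\le2(Q_i+1)L_i\le4Q_iL_i.$$
By (5), the resulting cost is at most $840\lambda$.

(b) Scale lengths so that the common speed is 1. Use the revised metric $w'(u,v)=w(u,v)+h(u)+h(v)$, for $u\ne v$, from [21]. Every path satisfies
$$w(P)+h(P)\le w'(P)\le2\,[w(P)+h(P)].$$
Applying (a) to $w'$ therefore loses only a further factor of 2.

(c) Let $Q$ be the common capacity. Reject $\lambda$ if some $h(v)>\lambda$. Following an idea of [12], move the cost of reloading into the metric by setting
$$w'(u,v)=w(u,v)+[w(r,u)+w(r,v)]/Q\qquad(u\ne v).$$
Run Algorithm 2 on $w'$ with $q(v)=1+\lfloor nh(v)/\lambda\rfloor$, $L_i=3s_i\lambda$ and $B_i=2n$. If $\lambda\ge opt(\mathcal I)$, the shortcut optimal paths meet the length budgets by (4), and each has weight at most $2n$.

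The quantity (5) for $C_i$ equals $w'(C_i)\le2496s_i\lambda$. Also $h(S_i)\le\lambda q(S_i)/n\le4\lambda$. The cost is at most $2500\lambda$. □

## 5 Approximation Algorithms for the Mixed CPCPST

With single trips, a vehicle cannot make up for an excess load by reloading. We therefore use the last assertion of Lemma 7. We assume $\sum_iQ_i\ge n$, since otherwise there is no solution.

**Theorem 3.** *The mixed CPCPST has a polynomial-time algorithm with a constant performance ratio, respecting all capacities, if (a) all service times are zero or (b) all speeds are equal. If (c) all capacities equal $Q$, then paths of cost $O(opt(\mathcal I))$ with at most $5Q$ customers each can be found in polynomial time.*

*Proof.* For (a), run Algorithm 2 with $q\equiv1$, $L_i=s_i\lambda$ and $B_i=Q_i$. Lemma 7 gives a feasible solution of cost at most $832\lambda$. Case (b) reduces to (a) as in Theorem 2.

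For (c), we may assume $Q\le n$, and we reject $\lambda$ if some $h(v)>\lambda$. Use
$$q(v)=\lceil n/Q\rceil+\lfloor nh(v)/\lambda\rfloor\le2n,\qquad L_i=s_i\lambda,\qquad B_i=3n.$$
These budgets are attainable when $\lambda\ge opt(\mathcal I)$, since $Q\lceil n/Q\rceil\le2n$. Lemma 7 gives $q(S_i)\le5n$. As $q(v)\ge\max\{n/Q,\,nh(v)/\lambda\}$, we obtain $|S_i|\le5Q$ and $h(S_i)\le5\lambda$. The cost is at most $837\lambda$. □

## 6 Extensions for Multiple Depots

Theorem 3(a) does not extend to multiple depots. The following result holds both when each vehicle may start at any depot, as in [21], and when its depot is prescribed.

In Group Steiner Tree, one seeks a shortest tree in a graph that meets each of $m$ given vertex sets. Halperin and Krauthgamer [13] proved that, for every $\epsilon>0$, it has no polynomial-time $\log^{2-\epsilon}$-approximation in terms of the input size, unless **NP** has quasi-polynomial Las Vegas algorithms.

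**Theorem 4.** *Consider the mixed CPCPST with multiple depots, two speeds, one common capacity that must be respected, and no service times. Unless **NP** = **P**, it has no polynomial-time algorithm with a constant ratio. For every $\epsilon>0$, it has no polynomial-time $O(\log^{2-\epsilon}n)$-approximation unless **NP** has quasi-polynomial Las Vegas algorithms.*

*Proof.* Take a connected Group Steiner Tree instance with $m\ge2$ sets and a positive optimum. By guessing a vertex of the optimal tree, we may assume that one set is a singleton $\{o\}$. By standard scaling, at the loss of a constant factor, the lengths are positive integers with a polynomially bounded sum $W$. Let $Z$ be the size of the instance, and guess its optimum $B\in\{1,\dots,W\}$.

Multiply all lengths by $mZ$. For each given set $g$, add a hub, and join it to every vertex of $g$ by a new path of $mZW$ unit edges. Let $Y_g$ be the tree formed by those vertices of these paths that are at distance at least $Z$ from the original graph.

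Put one customer at the hub. At every other vertex of $Y_g$, put $m$ customers, a depot, and a vehicle of speed 1. At $o$, put a depot and one fast vehicle of speed $4mZB$. All capacities are $m$, and $w$ is the shortest-path metric. The total capacity equals the number of customers, so every vehicle is full in every solution.

This instance has a solution of cost at most 1. The fast vehicle follows an optimal Steiner tree and takes one customer from each $Y_g$, at distance $Z$ from that tree. It travels at most $2(mZB+mZ)\le4mZB$. Each slow vehicle on the path from that customer to the hub services $m-1$ customers at its own vertex and one at the next. The other slow vehicles do not move.

Conversely, take a solution of cost $\gamma<Z$. Distinct trees $Y_g$ are at least $2Z$ apart, so each slow vehicle services $m$ customers in a single tree. Each tree holds $1$ modulo $m$ customers. Hence the fast vehicle visits every tree.

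Expand its path into a walk, of length at most $4mZB\gamma$. This walk meets the original graph, since $m\ge2$. If it reaches a hub afterwards, then $W\le4\gamma B$, and any spanning tree has unscaled length at most $4\gamma B$. Otherwise, its part in the original graph is connected, meets every given set, and has unscaled length at most $4\gamma B$.

The construction has polynomial size, so any polylogarithmic ratio is below $Z$ for large instances. Such a ratio therefore transfers to Group Steiner Tree up to a constant factor. The second claim follows from [13]. The first follows from Lemma 1, because hitting set is Group Steiner Tree on a star. □

## 7 Concluding Remarks

For one depot and multiple trips, any two of unequal speeds, unequal capacities and service times allow a constant ratio, while all three together allow none unless **NP** = **P**. Single trips behave in the same way if a constant excess of capacity is allowed, and our algorithms need this excess in only one case.

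We have not determined whether the excess in Theorem 3(c) can be removed. Nor have we determined how fast the best ratio for the general problems grows with $n$, since Theorem 1 only shows that it is unbounded. Finally, Theorem 4 relies on exact capacities. It leaves open the case of multiple trips with prescribed starting depots, unequal speeds, unequal capacities and no service times.
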